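# Nonpreemptive Stochastic Scheduling on Identical Servers Has No Constant-Factor Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $n$ jobs with independent random service times, to be served without preemption on $m$ identical servers. The objective is the expected cumulative queue length, which equals the expected total completion time. With one server, the shortest-expected-processing-time (SEPT) policy is optimal. With several servers and arbitrary distributions, it has been open whether an efficient policy can come within a constant factor of the optimal adaptive policy. We show that none can, assuming the randomized Exponential Time Hypothesis. For some $c>0$, even quasi-polynomial time does not suffice for the ratio $2^{c\sqrt{\log\log n}}$. The hard instances have unit weights and polynomially bounded service times. The proof uses secret sharing to turn the risk of blocking every server into constraints on the order of service, and these constraints force the scheduler to carry out an interactive proof. As a consequence, scheduling while learning on several servers has a gap between what is statistically possible and what is computationally possible.

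## 1 Introduction

In many service systems the features of a job determine the distribution of its service time, and service cannot be interrupted. A scheduler that learns in such a system must estimate the distributions and turn its estimates into decisions. The second task is already nontrivial when the estimates are exact.

Choi, Bae and Lee (2026) study nonpreemptive scheduling while learning for one server with context-dependent geometric service times. They plan in quasi-polynomial time when the horizon is known, use SEPT as a reference policy when it is not, and leave multiple servers open. This raises the question of what should replace SEPT when there are several servers.

We address the classical form of that question: the servers are identical, all jobs are present at the start, and the distributions are arbitrary. SEPT is optimal for one server (Rothkopf, 1966) and for stochastically ordered service times (Weber, Varaiya and Walrand, 1986). Beyond these cases, every known general guarantee grows with the variability of the service times or with the size of the instance. Whether a constant ratio is achievable has been a central open problem in the line of work begun by Möhring, Schulz and Uetz (1999). Exact optimization was only recently shown to be #P-hard (Moseley, Pruhs, Uetz and Zhou, 2026), and we know of no earlier hardness of approximation. Table 1 places our result among the known ones.

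**Table 1.** Expected total completion time on identical servers. Here $\Delta$ bounds the squared coefficients of variation. A Bernoulli job has size zero or one fixed positive size.

| Distributions | Result | Time | Note |
|---|---|---|---|
| Arbitrary | ratio $O(1+\Delta)$ | polynomial | Möhring et al. (1999) |
| Arbitrary | ratio $O(\log^2n+m\log n)$ | polynomial | Im et al. (2015) |
| Bernoulli | ratio $1+\eta$, any fixed $\eta>0$ | quasi-polynomial | Hwang (2026) |
| Two-point | exact optimum is #P-hard | | Moseley et al. (2026) |
| **Arbitrary** | **no ratio $2^{c\sqrt{\log\log n}}$, under Assumption 1** | **quasi-polynomial** | **Theorem 1** |

**Known distributions: no constant ratio.** Theorem 1 answers the constant-factor question negatively under a standard complexity assumption. It applies to every efficient scheduler, including adaptive, randomized and idling ones. It also shows that the approximation schemes for Bernoulli jobs cannot be extended to general distributions.

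**Unknown distributions: learnable, but not efficiently.** When the same jobs recur over $T$ episodes, a learner with unlimited computation has regret $\mathrm{poly}(n)\sqrt T$. Theorem 2 shows that no efficient learner has such a guarantee, even against a constant multiple of the optimal cost.

## 2 Problem Setting

There are $n$ jobs at time $0$ and $m$ identical servers. Job $j$ has a positive integer service time $G_j$. The $G_j$ are independent, and the input lists their values and rational probabilities explicitly. A job started at time $S_j$ occupies a server until $S_j+G_j$.

A policy decides which jobs to start, and when, from the starts and completions it has seen. It may idle and randomize. We regard policies as defined on all histories, including those of probability zero. With $Q(t)$ the number of unfinished jobs at time $t$, set
$$J^\pi:=\mathbb E_\pi\int_0^\infty Q(t)\,dt=\mathbb E_\pi\sum_j(S_j+G_j),\qquad J^*:=\inf_\pi J^\pi .$$
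The benchmark knows the distributions but not the realizations.

A *scheduler* is a possibly randomized algorithm that reads the instance and makes a policy's decisions online. Its running time includes any preprocessing. *Quasi-polynomial* means $\exp((\log n)^{O(1)})$.

**Assumption 1** (randomized Exponential Time Hypothesis; see Impagliazzo and Paturi, 2001). For some $\eta>0$, no bounded-error algorithm decides 3SAT on $\nu$ variables in time $O(2^{\eta\nu})$.

We use only the weaker consequence that formulas of size $N$ cannot be decided in time $2^{N^{o(1)}}$.

## 3 Main Difficulties and New Techniques

### 3.1 Difficulties of identical servers

The model has no deadlines, precedence constraints or weights in which to store a hard problem. What we can exploit is blocking: if $m$ long jobs are in service together, every other job waits. Blocking events of different durations act as separate scenarios, and one policy must guard against all of them.

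However, the cost always includes $\sum_j\mathbb EG_j$, and every work-conserving policy is within a factor $n$ of this sum. This limits how rare a relevant event can be. Our instances have fewer than $\log n$ scenarios, and a formula with one variable per scenario could be solved by enumeration. We therefore store a much larger formula in the identities of the jobs. The few scenarios act as the verifier of an interactive proof, with the scheduler as the prover.

### 3.2 Scheduling as a search problem

A *search problem* has $n$ boxes and $m$ balls at positions $h=(h_1,\dots,h_m)\in[n]^m$. A *strategy* opens all boxes, one at a time, and sees how many balls each holds. It is deterministic and adaptive, and is defined for any number of balls. Its *loss* $\rho(h)$ is the fraction of boxes still closed just after the last ball is found. Thus it wants to find the last ball as late as possible.

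There are $L$ scenarios. Scenario $t$ has a positive integer weight $w_t$ and a density $\beta_t:[n]\to\{0,1,\dots,q\}$ with $\sum_j\beta_t(j)\le n$. It defines the sub-probability measure
$$P_t(h):=\prod_{l=1}^m\frac{\beta_t(h_l)}n,$$
with integral $E_t$. The value of the problem is $V:=\min\sum_tw_tE_t[\rho]$, where the minimum is over strategies. We write $P_0$ for the uniform law on $[n]^m$.

Boxes correspond to jobs, and balls to jobs that turn out to be long.

**Lemma 1** (From search to scheduling). *Let $W=\sum_tw_t$ and $\delta=1/(100qmW)$, and suppose $n\ge\delta^{-m(L+2)}$. For each $t$, let $G_j$ equal*
$$s_t:=n^2\,m!\,w_t\,\delta^{-mt}\quad\text{with probability}\quad\delta^t\beta_t(j)/n,$$
*and let $G_j=1$ otherwise. Then, with $m$ servers, $J^*\le n^3(V+1)$, and every policy satisfies*
$$\mathbb E\sum_j\min\{S_j,n^3\}\ge n^3(V-1)/2 .$$

### 3.3 A new technique: enforcing an order by secret sharing

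Fix $\epsilon=1/100$. A *rule system* divides the boxes into $\Gamma$ equal *groups* and has $m=\lambda\Gamma$ balls, for an integer $\lambda$. Group $g$ has a list $\Omega_g$ of *labels* and is divided into equal *classes*, one for each entry of the list. The number $n$ may be any multiple of $100m$ that makes these divisions exact.

For a set $A$ of groups, let $x_A$ be the number of boxes opened so far in those groups, divided by the group size $n/\Gamma$. The system has a set $\mathcal R$ of *rules* $(A,B,\gamma,K)$, where:

- $A$ and $B$ are possibly overlapping sets of groups, with $A\ne\emptyset$ and $0\le\gamma\le|B|\le4$;
- $K$ is a union of classes outside these groups, with at most $n/m$ boxes.

Informally, the rule says that $x_B$ may not pass $\gamma$ until $x_A$ has reached $1$, unless $K$ holds a ball. We use two precise versions.

- A *class strategy* opens whole classes one after another, and looks only at the number of balls in each class. Its run **obeys** the rule if $K$ holds a ball, or if $x_B\le\gamma$ at the first completion of a class at which $x_A\ge1$.
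- A run of an arbitrary strategy **breaks** the rule if at some moment $x_A\le1-\epsilon$, $x_B\ge\gamma+\epsilon$, and no ball has been found in $K$.

**Lemma 2** (Enforcing rules). *For each $c_0>0$ there is an even integer $k$ such that the following holds for every sufficiently large power of two $p$. Put*
$$b=6000,\qquad\kappa=1000\log_2p,\qquad\lambda=k\kappa,\qquad\theta=(1-\epsilon/2)\lambda .$$
*Take a rule system with this $\lambda$ and with $m,|\mathcal R|\le p^{1/3}$. Let $n$ be a multiple of $n_1:=100m^2kp^{2b}\prod_g|\Omega_g|$. In time polynomial in $n$ and $L$, one can construct a search problem with $L=k|\mathcal R|p^\theta$, $q=p^b$, and weights $w_t\le2p^b$ independent of $n$, such that:*

*(a) if some class strategy obeys all rules with $P_0$-probability at least $1-e^{-c_0\lambda}$, then $V\le p^{\theta+1}$;*

*(b) if every strategy breaks some rule with $P_0$-probability at least $1/2$, then $V\ge p^{\theta+3}$.*

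Each scenario picks a rule and a secret polynomial. Balls in $A$ carry shares of the secret, and the secret identifies a tiny set of boxes in $B$ that is likely to hold a ball. An obedient strategy learns the secret in time to save enough of those boxes for last. A strategy that breaks the rule has too few shares, so it cannot even tell which rule is being tested.

## 4 Known Distributions: Hardness of Approximation

### 4.1 Rules that verify a formula

The next lemma provides the compression: polylogarithmically many rules can test a formula.

**Lemma 3** (Rules for 3SAT). *There are constants $c_0>0$ and $c_1\ge1$ with the following property. Let $\Phi$ be a 3CNF formula of sufficiently large size $N$. Let $\lambda$ be a multiple of $100$ with $c_1\log\log N\le\lambda\le\log N$. In time $\exp((\log N)^{O(1)})$ one can construct a rule system with $m,|\mathcal R|\le(\log N)^{c_1}$ such that, for every admissible $n$:*

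*(a) if $\Phi$ is satisfiable, some class strategy obeys all rules with $P_0$-probability at least $1-e^{-c_0\lambda}$;*

*(b) otherwise, every strategy breaks some rule with $P_0$-probability at least $1/2$.*

The rules divide a run into rounds and make the strategy write bits by opening groups. The strategy can also commit to a long polynomial by choosing which half of a set of boxes to leave closed. Balls found later in that half are random tests of the commitment. Each pair of rounds halves the length of the committed object, until it is short enough to be written out.

### 4.2 Lower bound on the approximation ratio

**Theorem 1.** *Under Assumption 1, there is $c>0$ such that, with $\alpha(n)=2^{c\sqrt{\log\log n}}$:*

*(a) no quasi-polynomial-time algorithm outputs a number in $[J^*,\alpha(n)J^*]$ on every instance;*

*(b) no quasi-polynomial-time scheduler has expected cost at most $\alpha(n)J^*$ on every instance.*

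*Both statements hold even if $m\le\log n$ and each $G_j$ takes at most $\log n$ values, all in $\{1,\dots,n^3\}$ and each of probability at least $n^{-2}$.*

For deterministic algorithms, part (a) needs only the deterministic Exponential Time Hypothesis.

**Sketch of Proof.** Apply Lemmas 3, 2 and 1, in that order, with $p$ polylogarithmic in $N$. The optimal costs in the satisfiable and unsatisfiable cases differ by a factor of at least $\log N$. The number of jobs satisfies $\log\log n=O((\log\log N)^2)$, so quasi-polynomial time in $n$ is $2^{N^{o(1)}}$. A scheduler's cost can be estimated by simulation, so a good scheduler would also separate the two cases. The complete proof is in Appendix C.

## 5 Unknown Distributions: A Computational Barrier to Learning

Suppose the same $n$ jobs must be served in each of $T$ episodes, with fresh service times from fixed unknown distributions on $\{1,\dots,n^3\}$. If $J_e$ is the learner's expected cost in episode $e$, define $\mathrm{Reg}^\alpha_T:=\sum_{e\le T}J_e-\alpha TJ^*$.

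**Theorem 2.** *There is a learner with $\mathrm{Reg}^1_T=O(n^8\sqrt T)$. Under Assumption 1, for any constants $\alpha\ge1$ and $\eta>0$, no learner running in time quasi-polynomial in $nT$ guarantees $\mathrm{Reg}^\alpha_T\le n^{O(1)}T^{1-\eta}$.*

The first statement follows by planning for the empirical distributions. For the second, a learner trained on simulated episodes is a scheduler. The details are in Appendix C.

## 6 Conclusion and Future Work

Under Assumption 1, SEPT has no efficient multi-server replacement that is within a constant factor of optimal for all distributions. An efficient learning guarantee for general service times must therefore restrict the instances or weaken the benchmark.

The theorem is asymptotic, and we have not optimized its large constants. It does not cover geometric service times, which are stochastically ordered. The number of servers in the reduction grows slowly with $n$, so the proof also says nothing about fixed $m$. Finally, for $m\le\log n$ a gap remains between our lower bound and the $O(\log^2n)$ ratio of Im et al. (2015).

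## A Appendix Overview

1. Appendix B discusses related work and the origin of the tools we use.
2. Appendix C derives Theorems 1 and 2 from the three lemmas.
3. Appendix D proves Lemma 1.
4. Appendix E records standard facts about Poisson sampling and proves Lemma 2.
5. Appendix F proves Lemma 3.

## B Additional Related Work

**Learning while scheduling.** Bae, Kang and Lee (2026) introduce contextual queueing bandits, and Bae and Lee (2026) obtain the optimal regret rate. Their model is preemptive and has a myopic optimal policy. Choi et al. (2026) show that this structure is lost under nonpreemption.

**Stochastic scheduling.** Eberle et al. (2019) rule out constant ratios for index policies. For Bernoulli jobs, Gupta et al. (2023) obtain the ratio $\widetilde O(\sqrt m)$. Antoniadis et al. (2025) give an approximation scheme for a bounded number of sizes, and Hwang (2026) gives a quasi-polynomial scheme for arbitrary sizes. Papadimitriou (1985) proves PSPACE-hardness for a model with precedence constraints. Moseley et al. (2026) concentrate a cost difference on the rare event that all their blocking jobs are long. Lemma 1 uses such events at many scales at once.

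**Proof systems.** Lemma 2 uses Shamir's (1979) secret sharing. Lemma 3 builds an interactive oracle proof (Ben-Sasson et al., 2016). Its recursion borrows from Rothblum et al. (2013), Ames et al. (2017) and Ben-Sasson et al. (2018). Our verifier is weaker than theirs: it cannot choose its queries, and the prover may preview or suppress a small fraction of the samples. Deriving hardness under the Exponential Time Hypothesis from a short protocol for 3SAT is in the spirit of Aaronson et al. (2014).

## C Proofs of the Theorems

### C.1 Proof of Theorem 1

Let $\Phi$ have size $N$. Take $c_0,c_1$ from Lemma 3 and $k$ from Lemma 2. Let $p$ be the least power of two with $p\ge(\log N)^{3c_1}$. For large $N$, the value $\lambda=1000k\log_2p$ is in the range of Lemma 3, and the resulting rule system has $m,|\mathcal R|\le p^{1/3}$.

The numbers $L,q,W$ from Lemma 2 do not depend on $n$, so neither does $\delta$. Set $n=n_1\delta^{-m(L+2)}$ and apply Lemmas 2 and 1. Put $J_0=n^3(p^{\theta+1}+1)$.

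- If $\Phi$ is satisfiable, then $J^*\le J_0$.
- Otherwise every policy satisfies
$$J^\pi\ge\mathbb E\sum_j\min\{S_j,n^3\}\ge\tfrac12n^3(p^{\theta+3}-1)\ge J_0\log N.\tag{1}$$

We have $\log n_1=(\log N)^{O(1)}$, and both $\log L$ and $\log(1/\delta)$ are $O(\log^2p)$. Hence
$$\log\log n=O((\log\log N)^2).$$
The construction, and any quasi-polynomial computation on its output, therefore take time $2^{N^{o(1)}}$. Moreover, $\alpha(n)\le\frac12\log N$ for a small enough $c$ and all large $N$. An algorithm as in (a) would then decide $\Phi$, contradicting Assumption 1.

For (b), run the scheduler on $O(n^2)$ independent samples of the service times. The variable $\sum_j\min\{S_j,n^3\}$ lies in $[0,n^4]$. By Chebyshev's inequality, we can estimate its mean within $n^3\le J_0$ with probability $0.9$. The mean is at most $\frac12J_0\log N$ if $\Phi$ is satisfiable, and at least $J_0\log N$ otherwise by (1). This again decides $\Phi$.

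Finally, $n\ge\delta^{-m(L+2)}$ gives $m\le\log n$, $L+1\le\log n$ and $\delta^L/n\ge n^{-2}$. The bound $s_t\le n^3$ is checked in Appendix D. ∎

### C.2 Proof of Theorem 2

Nothing is learned while all servers idle, so we may restrict to policies that never idle them all while a job waits. Such a policy costs at most $n^5$ on every realization.

After $e$ episodes the learner has $e$ samples of each $G_j$. The product of the empirical marginals is within expected total variation $n\sqrt{n^3/e}$ of the true law. In the next episode, use a policy within $1/e$ of optimal for this product. Its expected excess cost is at most $2n^{7.5}/\sqrt e+1/e$. Summing over $e$ proves the first statement.

Now suppose a learner as in the second statement exists. Choose $T=n^{O(1)}$ so that $\mathrm{Reg}_T^\alpha\le T$. Given an instance, pick $e\in[T]$ uniformly, simulate $e-1$ episodes, and use the learner's next episode to serve the real jobs. This is a quasi-polynomial-time scheduler with expected cost at most $\alpha J^*+1\le(\alpha+1)J^*$. The proof of Theorem 1(b) rules this out. ∎

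## D Proof of Lemma 1

Since $m!\le\delta^{-m}$ and $W<\delta^{-1}$, we have $n^2\le s_1<\dots<s_L\le n^3$. Call job $j$ *long* if $G_j>1$. The expected number of long jobs is at most $\sum_t\delta^t\le2\delta$.

Below, $H$ ranges over sets of $m$ jobs. Let $P_t(H)$ be the total mass of the $m!$ orderings of $H$, and let $\rho(H)$ be their common loss. By construction,
$$s_t\prod_{j\in H}\mathbb P(G_j=s_t)=n^2w_tP_t(H).\tag{2}$$

**Lower bound.** By conditioning on its random choices, we may take the policy to be deterministic. Define a strategy by simulating it. Whenever it starts job $j$, open box $j$. Give the job size $1$ if the box is empty and size $s_L$ otherwise. At time $s_L$, stop the simulation and open the remaining boxes in index order.

Consider the realization in which the jobs of $H$ have size $s_t$ and all others have size $1$. Before time $s_t$, the true run agrees with the simulation for balls at $H$. Once all of $H$ has started, no other job can start before $s_t$. Thus at least $n\rho(H)$ jobs have $S_j\ge s_t$.

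These realizations are distinct for distinct pairs $(t,H)$. All jobs outside $H$ are short with probability at least $1/2$. By (2),
$$\mathbb E\sum_j\min\{S_j,n^3\}\ge\frac{n^3}2\sum_tw_t\sum_HP_t(H)\rho(H).$$
Placements with two balls in one box have $P_t$-mass at most $m^2q/n\le1/W$. The double sum is therefore at least $V-1$.

**Upper bound.** Start one job per time unit, in the order chosen by an optimal strategy. Report one ball to the strategy if the job has not finished after one unit, and none otherwise. A server is free as long as fewer than $m$ long jobs have been found. After the $m$th, start the remaining jobs whenever a server is free.

While a job waits in this second phase, some server is working on a job other than the $m-1$ longest. Each such long job is the shortest member of the set it forms with the $m-1$ longest. Hence
$$S_j\le2n+\sum_HY_H,\qquad Y_H:=\mathbf 1\{\text{all of }H\text{ is long}\}\min_{i\in H}G_i .$$
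If the set of long jobs is exactly $H$, only $n\rho(H)$ jobs belong to the second phase. It follows that
$$\sum_jS_j\le2n^2+n\sum_HY_H\bigl(\rho(H)+\mathbf 1\{\text{a job outside }H\text{ is long}\}\bigr).\tag{3}$$

Define $P_t^+$ like $P_t$, but with density $\beta_t+2q\delta$. Then $P_t^+\ge P_t$, and their total masses differ by at most $(1+2q\delta)^m-1\le4qm\delta$. Since $\mathbb P(G_j\ge s_t)\le\delta^t(\beta_t(j)+2q\delta)/n$,
$$\mathbb EY_H\le\sum_ts_t\prod_{j\in H}\mathbb P(G_j\ge s_t)\le n^2\sum_tw_tP_t^+(H).$$
The indicator in (3) is independent of $Y_H$ and has mean at most $2\delta$. Also $\sum_j\mathbb EG_j\le n+2\delta n^3$. Combining these bounds,
$$J^*\le n+2\delta n^3+2n^2+n^3\sum_tw_t\bigl(E_t[\rho]+4qm\delta+4\delta\bigr)\le n^3(V+1).\qquad∎$$

## E Proof of Lemma 2

### E.1 Poisson sampling

Under $\widetilde P$, let each box independently receive a Poisson number of balls with mean $m/n$. We use three standard facts here and in Appendix F.

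- **(P1)** Given that the total is $m$, the ball counts have the same law as under $P_0$. Thus $P_0(\mathcal E)\le3\sqrt m\,\widetilde P(\mathcal E)$ for every event $\mathcal E$ determined by the counts.
- **(P2)** Under $\widetilde P$, given the history of a strategy at a stopping time, the closed boxes still hold independent Poisson counts. In particular, the counts in order of opening are i.i.d., overall and within any fixed set of groups.
- **(P3)** A Poisson or binomial variable with mean $\mu$ deviates from it by at least $\eta\mu$ with probability at most $2e^{-\eta^2\mu/3}$, for $0<\eta\le1$.

### E.2 The scenarios

Give each box a *slice* in $[k]$, *points* $\xi\in\mathbb F_p^b$ and *values* $y\in\mathbb F_p^b$, with all combinations equally frequent within each class.

There is one scenario for each rule $c=(A,B,\gamma,K)$, slice $i$, and polynomial $f$ over $\mathbb F_p$ of degree below $\theta$. Its weight $w_c$ is an integer between $e^{\kappa(|B|-\gamma)}$ and twice that number. Note that $e^{4\kappa}\le p^b$.

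The *target* $\mathcal T$ of the scenario consists of the boxes of slice $i$ in the groups of $B$. Its density is
$$\beta=\begin{cases}0&\text{on }K,\\ p^b\,\mathbf 1\{y_r=f(\xi_r)\text{ for all }r\le b\}&\text{on }\mathcal T,\\ p\,\mathbf 1\{y_1=f(\xi_1)\}&\text{on the groups of }A,\text{ outside }\mathcal T,\\1&\text{elsewhere.}\end{cases}$$

Averaging $\beta$ over $y$ gives $1$ outside $K$. Hence $\sum_j\beta(j)\le n$. For the same reason, every event $\mathcal E$ determined by the classes, slices and points of the balls satisfies
$$P_{c,i,f}(\mathcal E)=P_0(\mathcal E\text{ and }K\text{ holds no ball}).\tag{4}$$

We take $k$ to be a sufficiently large constant depending on $c_0$, and then $p$ sufficiently large.

### E.3 Proof of (a)

Let $\sigma$ be the given class strategy. For a rule $c$, let $\tau_c$ be the first completion of a class at which $x_A\ge1$.

Our strategy imitates $\sigma$ and also marks boxes. At each time $\tau_c$, it looks among the balls found in $A$ for $\theta$ balls with distinct first points. If they exist, it interpolates a polynomial $\hat f$ through their pairs $(\xi_1,y_1)$. It then marks every box not yet reached whose $b$ pairs all lie on $\hat f$. Marked boxes are skipped, reported to $\sigma$ as empty, and opened last.

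At most a fraction $|\mathcal R|p^{-b}$ of the boxes is marked. So $\rho\le|\mathcal R|p^{-b}$ whenever a marked box holds a ball.

Fix a scenario $(c,i,f)$. Consider three events for the run of $\sigma$ itself:

1. $x_B\le\gamma$ at time $\tau_c$.
2. The balls found in $A$ by time $\tau_c$ have at least $\theta$ distinct first points.
3. Some box of $\mathcal T$ that is closed at time $\tau_c$ holds a ball.

On the support of the scenario, these events imply that a marked box holds a ball. Indeed, if none did, the imitation would be exact. Then event 2 would give $\hat f=f$, and the box in event 3 would be marked.

We bound the failure probabilities using (4).

Event 1 fails with mass at most $e^{-c_0\lambda}\le e^{-4\kappa}$, by hypothesis.

For event 2, work under $\widetilde P$. By (P2) and (P3), the first $n/\Gamma$ boxes opened in $A$ hold at least $(1-\epsilon/4)\lambda$ balls, except with probability $2e^{-\epsilon^2\lambda/48}$. Given the class counts, the first points of the balls are independent and uniform. Among $(1-\epsilon/4)\lambda$ such points, more than $\epsilon\lambda/4$ repeat an earlier one with probability at most $2^\lambda(\lambda/p)^{\epsilon\lambda/4}\le e^{-\lambda}$. By (P1), event 2 fails with mass at most $e^{-4\kappa}$.

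Each class is divided equally among the slices. On event 1, the closed part of $\mathcal T$ therefore has Poisson mean at least $\kappa(|B|-\gamma)$. By (P1) and (P2), event 1 holds and event 3 fails with mass at most $3\sqrt m\,e^{-\kappa(|B|-\gamma)}$.

Summing over scenarios gives
$$V\le k|\mathcal R|p^\theta\cdot2\bigl(|\mathcal R|+2+3\sqrt m\bigr)\le p^{\theta+1}.$$

### E.4 Proof of (b)

Fix a strategy. At a given moment, let $U$ be the set of closed boxes, let $u=|U|$, and let $m'$ be the number of balls not yet found.

For a pair $(c,i)$, a found ball *shows* all its $b$ pairs $(\xi_r,y_r)$ if it lies in $\mathcal T$. It shows only its first pair if it lies in $A$ outside $\mathcal T$, and shows nothing otherwise. Call $(c,i)$ *ripe* if the following conditions hold.

1. Fewer than $\theta$ pairs have been shown, their points are distinct, and no ball has been found in $K$.
2. $|U\cap\mathcal T|\le(|B|-\gamma-\epsilon)\kappa n/m$.
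3. $u\ge\epsilon n/\Gamma$ and $m'\le(1+\epsilon/20)um/n$.

These conditions depend only on the history.

**Step 1: some pair becomes ripe.** With $P_0$-probability at least $3/4$, all of the following hold.

- The $mb$ points of the balls are distinct.
- Each slice of each group holds at most $2\kappa$ balls.
- For every rule, the first $(1-\epsilon)n/\Gamma$ boxes opened in $A$ hold at most $(1-3\epsilon/4)\lambda$ balls.
- For every $u\ge\epsilon n/\Gamma$, the last $u$ boxes opened hold at most $(1+\epsilon/20)um/n$ balls.

The first statement fails with probability at most $(mb)^2/p=o(1)$. For the last, it suffices to check multiples of $n/m$ with $\epsilon/40$ in place of $\epsilon/20$. The last three statements then involve at most $k\Gamma+|\mathcal R|+m$ Poisson deviations. Each has probability at most $2e^{-\kappa/3}$ when $k$ is large, so (P1) proves the claim.

Suppose these statements hold and rule $c$ is broken at some moment. Since $x_B\ge\gamma+\epsilon$, some slice $i$ satisfies condition 2. Since $x_A\le1-\epsilon$ and $A\neq\emptyset$, condition 3 holds. The number of shown pairs is at most $(1-3\epsilon/4)\lambda+8b\kappa<\theta$, so condition 1 holds too. By hypothesis a rule is broken with probability at least $1/2$, and hence
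$$\sum_{c,i}P_0\bigl((c,i)\text{ is ever ripe}\bigr)\ge\tfrac14.\tag{5}$$

**Step 2: a ripe history is costly.** Fix $(c,i)$ and a history $\mathcal H$ that ends at the first moment this pair is ripe. Let $\mathcal H$ also record which balls were found in which boxes. As an event, $\mathcal H$ fixes the found balls and requires the others to lie in $U$. Thus
$$P_0(\mathcal H)=n^{-m}u^{m'}.$$

Write $\beta_f$ for the density of scenario $(c,i,f)$. Put
$$U'=U\setminus(\mathcal T\cup K),\qquad Z_f=\sum_{j\in U'}\beta_f(j),\qquad v=\frac n{m^2p}.$$
Weight each placement of the unfound balls by the product of their densities. The placements inside $U'$ have total weight $Z_f^{m'}$.

If $\rho<v/n$, some ball lies in one of the last $v$ boxes opened. Removing that ball does not change the order up to and including its box. So, given the other balls, it must lie in a fixed set of $v$ boxes. Since $\beta_f\le p$ on $U'$, these placements have weight at most $m'pvZ_f^{m'-1}$.

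The placements with $\rho\ge v/n$ therefore have weight at least $((Z_f-mpv)^+)^{m'}$. When $m'=0$ we read this as $1$, which is valid because $u\ge v$. Consequently,
$$E_{c,i,f}[\rho\mathbf 1_{\mathcal H}]\ge\frac vn\,n^{-m}\Bigl(\prod_{\text{found }l}\beta_f(h_l)\Bigr)\bigl((Z_f-mpv)^+\bigr)^{m'}.\tag{6}$$

Now average over uniform $f$. Suppose $r$ pairs have been shown. The product in (6) is $p^r$ times the indicator that $f$ passes through them. By condition 1, this is the density of the uniform law on such polynomials. Denote its expectation by $\mathbb E'$.

Since $r<\theta$, the value of $f$ at any point not shown remains uniform. Thus $\mathbb E'\beta_f(j)=1$ for every $j\in U'$ whose first point has not been shown. At most $\theta n/p\le n/m$ boxes are exceptions. Together with condition 2, $|K|\le n/m$ and $mpv=n/m$, this gives
$$\mathbb E'Z_f-mpv\ge u-\mu n/m,\qquad\mu:=(|B|-\gamma-\epsilon)\kappa+3\le4\kappa .$$

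Let $\zeta=\mu n/(um)$. By condition 3, $\zeta\le4/(\epsilon k)\le\epsilon/40$. Using $1-\zeta\ge e^{-\zeta(1+\zeta)}$ and the bound on $m'$, we get $(1-\zeta)^{m'}\ge e^{-(1+\epsilon/10)\mu}$. Jensen's inequality applied to (6) now yields
$$w_c\,p^{-\theta}\sum_fE_{c,i,f}[\rho\mathbf 1_{\mathcal H}]\ \ge\ \frac vn\,w_c\,e^{-(1+\epsilon/10)\mu}P_0(\mathcal H)\ \ge\ \frac{e^{\epsilon\kappa/2}}{m^2p}\,P_0(\mathcal H).$$

For fixed $(c,i)$, the histories $\mathcal H$ are disjoint events. Sum over them and over $(c,i)$. By (5) and $e^{\epsilon\kappa/2}\ge p^5$,
$$V\ge\frac{p^{\theta+4}}{4m^2}\ge p^{\theta+3}.\qquad∎$$

## F Proof of Lemma 3

We use the following consequence of Håstad (2001). In polynomial time one can map $\Phi$ to a 3CNF formula $\Psi$ such that $\Psi$ is satisfiable if $\Phi$ is, and otherwise every assignment falsifies at least $1/10$ of the clauses of $\Psi$. Name the variables of $\Psi$ by elements of $\{0,1\}^d$, where $1\le d=O(\log N)$.

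Let $F$ be the least power of two with $F\ge200(d+\lambda)$, and let $\mathbb F$ be the field of that size. Put
$$D=0.99\lambda,\qquad M=500\log_2F,\qquad I=100(1+d+dF)(M\lambda)^2,\qquad R=2d+2.$$

### F.1 Words and claims

A *word* of level $l\in\{0,\dots,d\}$ is a map $P=(P_1,\dots,P_D):\mathbb F^{d-l}\to\mathbb F^D$ with multilinear components. A word of level $d$ is a single vector.

For $z\in\mathbb F$ and $u,v\in\mathbb F^D$, define
$$\mathrm{Enc}_z(u,v)=\sum_{i=1}^D\bigl(u_iz^{i-1}+v_iz^{D+i-1}\bigr).$$
For $l<d$, the *fold* of $P$ at $z$ is the multilinear polynomial
$$P[z](a)=\mathrm{Enc}_z\bigl(P(0,a),P(1,a)\bigr),\qquad a\in\mathbb F^{d-l-1}.$$
Evaluating $\mathrm{Enc}$ at $2D$ distinct elements is a linear bijection. Hence any $2D$ multilinear polynomials are the folds, at those elements, of exactly one word.

A *claim* of level $l$ is a pair $(a,v)\in\mathbb F^{d-l}\times\mathbb F^D$. If $l<d$, write $a=(a_1,a')$. The claim then also includes vectors $v^0,v^1$ with $v=(1-a_1)v^0+a_1v^1$. A word $P$ *fits* the claim if $P(a)=v$ and, when $l<d$, also $P(0,a')=v^0$ and $P(1,a')=v^1$.

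### F.2 Groups and the intended strategy

A *source* is a set of groups with a common label list. The list consists of all pairs of a *tag* in $[I]$ and a *content*. There are $1+d+dF$ sources.

| Source | Number of groups | Contents |
|---|---|---|
| Clause source | $M$ | the clauses of $\Psi$ |
| Coin source $l$, for $0\le l<d$ | $1$ | the elements of $\mathbb F$ |
| Table $(l,z)$, for $0\le l<d$ and $z\in\mathbb F$ | $M$ | all $(a,\Sigma)$ with $a\in\mathbb F^{d-l-1}$ and $\Sigma\subseteq\mathbb F$ |

A table box with content $(a,\Sigma)$ *conflicts* with a polynomial $f$ if $f(a)\notin\Sigma$. Exactly half of each table group conflicts with any given $f$.

There are also *clocks* $C_1,\dots,C_{R+1}$ and *bit groups*, each consisting of a single class. Every bit group belongs to one of $R$ rounds.

In round $r$, the intended strategy first opens the source classes prescribed below. It then *writes* a message, by opening those bit groups of the round whose value is to be $1$. It ends the round by opening $C_r$. After round $R$, it opens $C_{R+1}$ and then everything else.

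A *report* of a source with $M'$ groups is a set of $DM'$ labels with distinct tags. The intended strategy reports labels of balls it has found. Encode contents as binary strings of a fixed length. A report is written with one bit for each triple $(i,j,e)$. This bit equals $1$ if the report has a label with tag $i$ whose content has $j$th digit $e$.

To *commit* to a word $P$ of level $l<d$, open in each table $(l,z)$ the classes that conflict with $P[z]$. Then write, for each of these tables, a set of at most $M\lambda$ *excused* tags. The intended strategy excuses the tags of the balls just found. To commit to a word of level $d$, write it out.

**Algorithm 1** (intended strategy for a satisfiable $\Psi$).

- **Round 1.** Let each component of $P^{(0)}$ be the multilinear extension of a satisfying assignment. Commit to $P^{(0)}$.
- **Round 2.** Open the clause source and report it. For each reported clause, write a level-0 claim $(a,v)$ in which $a$ is a variable of the clause and the value $v_1\in\{0,1\}$ for that variable satisfies the clause.
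- **Round $2l+3$, for $0\le l<d$.** Open coin source $l$ and report it. Let $z_1,\dots,z_D$ be the reported contents in order of tags. Commit to $P^{(l+1)}=(P^{(l)}[z_1],\dots,P^{(l)}[z_D])$.
- **Round $2l+4$, for $0\le l<d$.** Open the rest of the tables of level $l$ and report them. Write the following claims of level $l+1$:
  - for each level-$l$ claim, the *inherited* claim $\bigl(a',(\mathrm{Enc}_{z_i}(v^0,v^1))_{i\le D}\bigr)$;
  - for each $i\le D$ and each reported label of table $(l,z_i)$ with an unexcused tag and content $(a,\Sigma)$, a *sampled* claim $(a,v)$ with $v_i\in\Sigma$.

Thus the commitment of level $l$ is made in round $2l+1$, and the claims of level $l$ are written in round $2l+2$.

The *test* is a predicate of the written bits alone. It checks three things:

1. Reports, excused sets and claims have the stated form.
2. Every claim required in rounds $2,4,\dots,R$ is present.
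3. The written word of level $d$ fits all claims of level $d$.

Each level needs at most $DM+dD^2M$ claims, so the test has a circuit of size polynomial in $d+\lambda$. Express it as a CNF with at most three literals per clause, using one auxiliary bit per gate. The auxiliary bits belong to round $R$.

### F.3 The rules

Let $\gamma_{g,r}\in\{0,\frac12,1\}$ be the fraction of source group $g$ that Algorithm 1 has opened by the end of round $r$. This number does not depend on the run. The rules are as follows, with $K=\emptyset$ except in (R6).

| Rule | For each | $A$ | $B$ | $\gamma$ |
|---|---|---|---|---|
| (R1) | $r<r'\le R+1$ | $\{C_r\}$ | $\{C_{r'}\}$ | $0$ |
| (R2) | source group $g$ and $r\le R$ | $\{C_r\}$ | $\{g\}$ | $\gamma_{g,r}$ |
| (R3) | pair $g\ne g'$ of groups in one table of level $l$ | $\{g,g'\}$ | $\{C_{2l+1}\}$ | $0$ |
| (R4) | bit $Y$ of round $r$ | $\{Y,C_{R+1}\}$ | $\{Y,C_r\}$ | $1$ |
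| (R5) | test clause with positive bits $\mathcal Y^+$ and negated bits $\mathcal Y^-$ | $\mathcal Y^+\cup\{C_{R+1}\}$ | $\mathcal Y^-\cup\{C_R\}$ | $\lvert\mathcal Y^-\rvert$ |
| (R6) | report bit $Y=(i,j,e)$ | $\{C_{R+1}\}$ | $\{Y,C_R\}$ | $1$ |

In (R6), $K$ consists of the boxes of the reported source with tag $i$ and $j$th content digit $e$. It has at most $Mn/(\Gamma I)\le n/m$ boxes.

The numbers $m$ and $|\mathcal R|$ are polynomial in $d+\lambda=O(\log N)$. Each label list has length at most $\exp((\log N)^{O(1)})$. This gives the size and time bounds in the lemma.

### F.4 Proof of (a)

Algorithm 1 can write its reports and excused sets unless one of two things happens: a source with $M'$ groups has balls with fewer than $DM'$ distinct tags, or a commitment finds more than $M\lambda$ balls in a table.

Under $\widetilde P$, the first count is binomial with mean at least $0.995M'\lambda$. The second is Poisson with mean $M\lambda/2$. By (P1) and (P3), the total failure probability is at most $(\log N)^{O(1)}e^{-\Omega(\lambda)}$. This is at most $e^{-c_0\lambda}$ for suitable constants $c_0,c_1$. After a failure, let the strategy continue arbitrarily.

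Otherwise, the strategy fills in each level-$l$ claim with the true values of $P^{(l)}$. Inherited claims are true by the definition of folds. A ball with an unexcused tag was not found during the commitment, so it does not conflict with the committed fold. Hence sampled claims have $v_i\in\Sigma$, and the test passes.

Rules (R1)–(R3) are obeyed by the order of play.

For (R4), a bit of value $1$ is opened before $C_r$. A bit of value $0$ is still closed when $C_{R+1}$ is completed. In both cases $x_B=1$ when $x_A$ reaches $1$.

For (R5), a true positive literal makes $x_A$ reach $1$ before $C_R$ is touched. If there is none, some negated bit is $0$, and it is still closed when $C_{R+1}$ is completed. In both cases $x_B\le|\mathcal Y^-|$.

For (R6), either the bit is $0$ or $K$ holds a ball. This proves (a).

### F.5 Proof of (b)

Assume $\Phi$ is unsatisfiable and fix any strategy. Let $\tau_r$ be the first moment at which each of $C_1,\dots,C_r$ is at least a fraction $1-\epsilon$ open. These are nondecreasing stopping times. Read a bit $Y$ of round $r$ as $\mathbf 1\{x_Y>1/2\}$ at time $\tau_r$. In the definitions below, ill-formed messages are given default values.

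**Step 1: consequences of breaking no rule.** Consider a run that breaks no rule.

By (R1), at the moment $C_r$ reaches $1-\epsilon$, every later clock is below $\epsilon$. So this moment is $\tau_r$.

By (R2), every source group has $x_g<\gamma_{g,r}+\epsilon$ at time $\tau_r$. By (R3), more than $1/2-\epsilon$ of every level-$l$ table is open at time $\tau_{2l+1}$.

Throughout $[\tau_r,\tau_R]$ we have $x_{C_r}\ge1-\epsilon$ and $x_{C_{R+1}}<\epsilon$. By (R4), a bit $Y$ of round $r$ has $x_Y\notin[2\epsilon,1-2\epsilon]$ on this interval. It cannot jump across, since one box changes $x_Y$ by at most $\epsilon$. So at time $\tau_R$, each $x_Y$ is within $2\epsilon$ of the value read.

If a test clause were false, its rule (R5) would have $x_A\le7\epsilon$ and $x_B\ge|\mathcal Y^-|+1-7\epsilon$ at time $\tau_R$. That would break the rule, so the test passes. In the same way, (R6) shows that every report bit of value $1$ has a ball in its set $K$.

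**Step 2: decoding the commitments.** A multilinear polynomial $f$ is a *decoding* of table $(l,z)$ if, at time $\tau_{2l+1}$:

- at least $0.49$ of the table is closed; and
- the closed boxes that conflict with $f$ make up less than $0.1$ of the table.

A table has at most one decoding. Indeed, two distinct multilinear polynomials agree on at most a fraction $d/F$ of the points. The boxes conflicting with neither make up at most $1/4+d/(4F)\le0.26$ of the table. Two decodings would therefore leave less than $0.46$ of it closed.

For $l<d$, let $\Lambda_l$ be the set of level-$l$ words $P$ such that $P[z]$ is the decoding of table $(l,z)$ for at least $2D$ values of $z$. Let $\Lambda_d$ contain only the written word. Then $|\Lambda_l|\le F^{2D}$, and $\Lambda_l$ is determined at time $\tau_{2l+1}$.

Call $z$ *lucky* at level $l<d$ if table $(l,z)$ has a decoding $f$ with $f(a')=\mathrm{Enc}_z(v^0,v^1)$ for every level-$l$ claim. The lucky elements are determined at time $\tau_{2l+2}$.

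A level-0 word $P$ defines the assignment in which variable $a$ is true exactly when $P_1(a)=1$.

**Step 3: exceptional events.** Consider a set of boxes in the clause source or in a table. Call it *sparse* if it makes up at least $0.07$ of that source but holds at most $0.02M\lambda$ balls. The following events are exceptional.

- **(E1)** Some source with $M'$ groups holds more than $1.01M'\lambda$ balls.
- **(E2)** For some $P\in\Lambda_0$, the clause boxes that are closed at $\tau_1$ and falsified by $P$ form a sparse set.
- **(E3)** For some $l<d$, $z\in\mathbb F$, $i\le D$ and $P\in\Lambda_{l+1}$, the boxes of table $(l,z)$ that are closed at $\tau_{2l+3}$, have unexcused tags, and conflict with $P_i$ form a sparse set.
- **(E4)** In some coin source, the first $\epsilon n/\Gamma$ boxes opened hold more than $\lambda/4$ balls.
- **(E5)** For some $l$, fewer than $2D$ elements are lucky, yet the boxes of coin source $l$ that are closed at $\tau_{2l+2}$ and have lucky content hold more than $\lambda/4$ balls.
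- **(E6)** Two balls in one source have the same tag.

Each set in (E2), (E3) and (E5) is determined at a stopping time and is closed at that time, so (P2) applies.

By (P3), each set in (E2) or (E3) is sparse with conditional probability at most $2e^{-M\lambda/100}$. There are at most $(1+dFD)F^{2D}$ such sets, and $F^{2D}\le e^{M\lambda/250}$. The Poisson means in (E4) and (E5) are at most $\epsilon\lambda$. Event (E1) is bounded directly by (P3).

By (P1), the union of (E1)–(E5) has $P_0$-probability at most $(\log N)^{O(1)}e^{-\Omega(\lambda)}$. This is below $1/4$ when $c_1$ is large.

For (E6), a union bound over pairs of balls under $P_0$ gives probability at most $(1+d+dF)(M\lambda)^2/I=1/100$. So with probability at least $1/2$, no exceptional event occurs.

**Step 4: the test cannot pass.** Suppose that no exceptional event occurs and no rule is broken.

Tags identify the balls within each source. By Step 1, every reported label is therefore the label of a ball. Since (E1) fails, a report of the clause source or of a table omits at most $0.02M\lambda$ balls.

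We show by induction on $l$ that *no word in $\Lambda_l$ fits all claims of level $l$*.

Let $P\in\Lambda_0$. Its assignment falsifies at least $0.1$ of the clause source, and less than $\epsilon$ of the source is open at $\tau_1$. Since (E2) fails, more than $0.02M\lambda$ balls carry falsified clauses. One of them is reported, and $P$ does not fit the corresponding claim.

Now assume the statement for some $l<d$. Fewer than $2D$ elements are lucky. Otherwise, the word whose folds are the decodings at $2D$ lucky elements would lie in $\Lambda_l$. By injectivity of $\mathrm{Enc}$ at those elements, it would fit every level-$l$ claim.

Less than $\epsilon$ of coin source $l$ is open at $\tau_{2l+2}$. Since (E4) and (E5) fail, at most $\lambda/2<D$ of its balls have lucky content. Hence some reported $z_i$ is not lucky. Fix this $i$ and take any $P\in\Lambda_{l+1}$.

*Case 1: $P_i$ is the decoding of table $(l,z_i)$.* Since $z_i$ is not lucky, some level-$l$ claim has $P_i(a')\ne\mathrm{Enc}_{z_i}(v^0,v^1)$. Then $P$ does not fit the inherited claim.

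*Case 2: $P_i$ is not a decoding of that table.* By Step 1, at least $0.49$ of the table is closed at $\tau_{2l+1}$. So the closed boxes conflicting with $P_i$ make up at least $0.1$ of it. Less than $2\epsilon$ of the table is opened between $\tau_{2l+1}$ and $\tau_{2l+3}$, and excused tags cover at most $M\lambda/I\le\epsilon$ of it. The set in (E3) therefore makes up at least $0.07$ of the table.

This set is not sparse, so it holds a reported ball. The content $(a,\Sigma)$ of that ball has $P_i(a)\notin\Sigma$, while its sampled claim has $v_i\in\Sigma$. Then $P$ does not fit that claim.

This completes the induction. At level $d$, the written word fails to fit some claim, so the test fails, contradicting Step 1. Thus every run without an exceptional event breaks a rule, which proves (b). ∎
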